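# Degree versus Length of Bridges in Parametric Linear Programming

Claude

*Autonomous unpublished manuscript*

## Introduction

Meister [9] passes from one complementarity problem of a parametric class to another by joining their parameters $w_0^*,w_1^*$ with a curve that yields a nondegenerate homotopy. He calls such a homotopy a *bridge*. Since a straight segment may fail, he uses the curves of degree 2

$$w^*(t)=\frac{(1-t)w_0^*+tw_1^*+t(1-t)s}{1+t(1-t)}\tag{0.1}$$

and shows, under hypotheses on the class, that almost every auxiliary point $s$ will do. One may hope to shorten the resulting solution path by choosing $s$ well, or by using more auxiliary points and a higher degree. We determine how much can be gained for one family of classes covered by his theory: the Kuhn–Tucker systems of the linear programs over a fixed simple polytope with $N$ facets in $\mathbb R^n$, with the objective as parameter. The length of a bridge is its number of pivots.

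The two extreme cases have been studied. Segments can be exponentially long (Murty [10]), and for fixed $n$ they can have length of order $N^{\lfloor n/2\rfloor}$ (Amenta and Ziegler [1]). Black [3] showed that the exponential bound survives when the endpoints may be moved within their normal cones. The closest result to ours is due to Black and Xue [4], who construct polytopes with $O(n^2)$ facets on which all coherent monotone paths for a certain objective have at least $2^{n-2}-1$ edges. These are the paths produced by (0.1) when $w_1^*=-w_0^*$. If the curve is unrestricted, the diameter bounds of Barnette [2] and Larman [7] give length $O(N)$ for fixed $n$. Polygonal curves with a few sides were used by Dadush and Hähnle [5] to find short paths on polyhedra with wide normal cones.

We settle the whole range between these extremes. For fixed $n\ge4$ and $2\le D\le N$, the best bridge of degree at most $D$ has worst-case length of exact order

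$$D\,(N/D)^{\lfloor n/2\rfloor}$$

(Theorem 4.2). If the dimension may grow, the dependence on the degree can be abrupt. For every odd $n\ge5$ and every $D$ we construct a polytope with at most $72nD$ facets and data of polynomial size, together with two objectives. Every bridge of degree at most $D$ between them has at least $2^{n/4}D$ pivots, while one of degree at most $56D$ has at most $14nD$ (Corollary 3.6). The degree may be far larger than the dimension. The lower bounds hold for all curves, algebraic or not, that cross each hyperplane through the origin at most $D$ times.

Several ingredients are borrowed. The idea of intersecting copies of one hard polyhedron, each responsible for certain directions of the objective, is from [4]. Our hard polyhedron is of the deformed product kind [1]. We bound the motion of a curve by the averaging argument behind Crofton's formula. The upper bound extends the facet-chain argument of [2, 7], and uses the known degeneration of a rational curve to its control polygon [6].

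## 1. Basic Notions and Notation

Let $P=\{p\in\mathbb R^n\mid Cp\le d\}$ be a simple $n$-polytope given by its $N$ facet inequalities. The optimality conditions for maximizing $c\cdot p$ on $P$ are

$$f(x,y,p,c):=(Cp+x-d,\;C^Ty-c)=0,\qquad x,y\ge0,\qquad x\cdot y=0 .$$

A problem of this kind is *nondegenerate* if, at each solution, the derivative of $f$ with respect to the variables that are not at a bound is surjective. This is Definition 1.2 of [9], with a sufficiently small neighborhood of the domain. A *bridge* is a nondegenerate homotopy with compact solution set whose paths end exactly at the solutions of the two end problems [9, Definition 4.2]. We apply the word also to a smooth curve $c=w^*(t)$, $0\le t\le1$, that produces one.

The rows of $C$ that are tight at any point of $P$ are independent. Hence the derivative of the first component of $f$ is always surjective, and the problem with $c$ as a free variable is nondegenerate. Its solutions are bounded when $c$ is bounded, and $p$ has no bounds of its own. So the class satisfies the hypotheses of [9, Theorem 4.4]. The problem with a fixed $c$ is nondegenerate exactly when $c$ has a unique maximizer. We then call $c$ *nondegenerate*.

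**1.1. Proposition.** *Let $F(t)$ be the optimal face of $w^*(t)$. The smooth curve $w^*$ is a bridge if and only if*

(1) *$F(0)$ and $F(1)$ are vertices, and every $F(t)$ is a vertex or an edge;*

(2) *whenever $F(t)$ is an edge, $\dot w^*(t)$ is not orthogonal to it.*

*Proof.* The multiplier vector $y$ is unique, and its support indexes the $n-\dim F(t)$ facets containing $F(t)$. The two components of $f$ depend on disjoint sets of variables. Nondegeneracy therefore means that the normals of these facets, together with $\dot w^*(t)$ if $0<t<1$, span $\mathbb R^n$. This is (1) and (2). Under these conditions edges occur at finitely many times, and at each of them the optimum passes from one end of the edge to the other. The solution set is then a single compact path from $t=0$ to $t=1$. ∎

**1.2. Definition.** The sequence of these edges is the *walk* of the bridge, and their number is its *length*. A curve has *degree at most $D$* if every linear form changes sign at most $D$ times along it. It is *rational of degree at most $D$* if

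$$w^*(t)=\sum_{i=0}^D\pi_i(t)s_i\Big/\sum_{i=0}^D\pi_i(t),$$

where $s_i\in\mathbb R^n$ and the $\pi_i$ are polynomials of degree at most $D$ that are nonnegative on $[0,1]$ and have a positive sum there.

The second property implies the first, and (0.1) is rational of degree at most 2. Our lower bounds use the wider notion and our upper bounds the narrower one.

The walk of a bridge that is a line segment is called a *shadow path*.

**1.3. Proposition.** (1) *Any two vertices are joined by a shadow path. A shadow path repeats no vertex, and its subpaths, in either direction, are shadow paths.*

(2) *A shadow path of a face of $P$ is a shadow path of $P$. In particular every edge is one.*

*Proof.* If $c$ is nondegenerate, then for almost all $c'$ the vector $c'$ is nondegenerate, the segment $[c,c']$ misses all normal cones of codimension at least 2, and $c'-c$ is orthogonal to no edge. Such a segment is a bridge. Together with the convexity of the normal cones this gives (1). For (2), add to both ends of the segment a large multiple of an objective whose optimal face is the given face. ∎

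**1.4. Lemma.** *Suppose that the segments $[s_i,s_{i+1}]$, $0\le i<D$, are bridges. Then the succession of their walks is the walk of a rational bridge of degree at most $D$ from $s_0$ to $s_D$.*

*In particular, let $w_0^*,w_1^*$ be nondegenerate. Any succession of $h$ shadow paths between their optimal vertices is the walk of a rational bridge of degree at most $2h+1$ from $w_0^*$ to $w_1^*$.*

*Proof.* Take $\pi_i(t)=\rho^{-i^2}t^i(1-t)^{D-i}$ with $\rho$ large. Fix $i<D$ and substitute $t/(1-t)=\rho^{2i+1}\sigma$. Then

$$\pi_j/\pi_i=\rho^{-(j-i)(j-i-1)}\sigma^{j-i}.$$

For $1/\rho\le\sigma\le\rho$ and $j\ne i,i+1$, this ratio is at most $(1+\sigma)/\rho$. On this range the curve is therefore within $O(1/\rho)$ of $(s_i+\sigma s_{i+1})/(1+\sigma)$. On each fixed compact interval of positive $\sigma$ the derivatives converge as well. These $D$ ranges are adjacent. Before the first the curve is within $O(1/\rho)$ of $s_0$, and after the last it is within $O(1/\rho)$ of $s_D$.

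Near each $s_i$ the optimal vertex is constant. Elsewhere the conditions of Proposition 1.1 and the walk are stable under $C^1$-small changes. This proves the first assertion. For the second, connect $w_0^*$, the $h$ segments, and $w_1^*$ by $h+1$ segments lying in the interiors of normal cones. ∎

## 2. A Polytope That Iterates a Folding Map

In this section and the next we fix integers $\nu\ge2$, $k\ge1$, $r\ge2$ and put

$$n=\nu k+1,\qquad m=(\nu-1)k,\qquad \ell=\lfloor m/2\rfloor+1,\qquad H=(5r^2)^n .$$

We assume $m\ge2$.

The map $\varphi(t)=\operatorname{dist}(rt,2\mathbb Z)$ takes $[0,1]$ to itself and has slopes $\pm r$. With $j$ ranging over $0,\dots,r$, define the concave functions

$$A(t)=r^2+\min_{j\text{ even}}\Big(\frac{j^2}2-jrt\Big),\qquad B(t)=r^2+\min_{j\text{ odd}}\Big(\frac{j^2-1}2-jrt\Big).$$

Completing the square shows that on $[0,1]$

$$2A=2r^2-r^2t^2+\varphi^2,\qquad 2B=2r^2-r^2t^2+(1-\varphi)^2-1.$$

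Hence

$$A-B=\varphi\quad\text{and}\quad A,B\ge1\qquad\text{on }[0,1].\tag{2.1}$$

The functions $A$ and $B$ have $r+1$ affine pieces altogether. Their sum has $r$ pieces, each the sum of a piece of $A$ and a piece of $B$. Put

$$\mathcal A(a,b)=2r^2(a+b)+A(a-b),\qquad \mathcal B(a,b)=2r^2(a+b)+B(a-b).$$

For each piece of $\mathcal A$ or $\mathcal B$, both partial derivatives are at least $r^2$, and their sum is $4r^2$.

We use coordinates $(z,\xi,\eta)\in\mathbb R\times\mathbb R^k\times\mathbb R^m$. The last $2\ell-2$ entries of $\eta$ are named $a_1,b_1,\dots,a_{\ell-1},b_{\ell-1}$, and $(a_0,b_0):=(z,0)$. Consider the system

$$a_i\le\mathcal A(a_{i-1},b_{i-1}),\qquad b_i\le\mathcal B(a_{i-1},b_{i-1})\qquad(1\le i<\ell),\tag{2.2}$$

$$\pm\xi_i\le4r^2+(\mathcal A+\mathcal B)(a_{\ell-1},b_{\ell-1})\qquad(1\le i\le k),\tag{2.3}$$

$$\eta_i\ge-2\quad(1\le i\le m),\qquad\text{and }\eta_1\le2\text{ if }m\text{ is odd}.\tag{2.4}$$

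We write one linear inequality for each affine piece of a right-hand side, and call these the *model inequalities*. Their number is at most $(\ell-1)(r+1)+2kr+m+1\le2nr$.

Let $T$ be the set of their solutions with $0\le z\le1$. A point of $T$ is *saturated* if equality holds in all the relations (2.2) and in at least one of (2.3).

**2.5. Proposition.** (1) *On $T$ we have $\|(\xi,\eta)\|_\infty\le H$.*

(2) *For $0\le z\le1$, all model inequalities are strict if $\|(\xi,\eta)\|_\infty\le1/H$. They are also strict if $\xi=0$ and $\eta=(0,\dots,0,v)$ with $-1\le v\le0$.*

(3) *Suppose that some relation (2.2) is strict at a point of $T$. Then there is $\delta\in\{0,1\}^m$, with at least one of its last two entries equal to 1, such that $(0,\sigma,\delta)$ is a feasible direction at this point for all $\sigma\in[-1,1]^k$.*

(4) *At a saturated point, $a_{\ell-1},b_{\ell-1}>0$. If a segment in $T$ has a saturated point in its relative interior, then all its points are saturated, and $z$ varies on it by at most $r^{-\ell}$.*

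*Proof.* (1) If $a,b\le t$ and $t\ge1$, then $\mathcal A(a,b),\mathcal B(a,b)\le4r^2t+r^2\le5r^2t$. Thus $a_i,b_i\le(5r^2)^i$ and $|\xi_i|\le(5r^2)^{\ell+1}\le H$. The remaining bounds are given by (2.4).

(2) At $(z,0,0)$ every inequality has slack at least 1, and its coefficients on $(\xi,\eta)$ have absolute sum at most $8r^2+1<H$. This gives the first claim. Lowering $b_{\ell-1}$ from 0 to $v\ge-1$ keeps (2.2) and (2.4) strict. The right-hand side of (2.3) becomes $4r^2(1+v)+(A+B)(-v)\ge2$.

(3) Suppose that $a_i$ or $b_i$ is below its bound. Raise this variable, and all $a_{i'},b_{i'}$ with $i'>i$, at unit rate. The right-hand sides of the later relations (2.2) and of (2.3) then grow at rate at least $r^2$, while their left-hand sides grow at rate at most 1. No other tight inequality loses slack.

(4) At a saturated point, induction with (2.1) gives $a_i,b_i>0$ for $i\ge1$, and $a_i-b_i=\varphi^i(z)$, where $\varphi^i$ is the $i$th iterate. A linear inequality that is tight at a relative interior point of the segment is tight on all of it. Hence the whole segment is saturated. Moreover, for each $i=0,\dots,\ell-1$, one fixed piece of $A$ and one fixed piece of $B$ are active at $\varphi^i(z)$ along the segment. So $\varphi^\ell$ is affine on the range of $z$. Its slope is $\pm r^\ell$ and its values lie in $[0,1]$, which proves the claim. ∎

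## 3. Classes Whose Bridges of Low Degree Are Long

Fix $D\ge1$. We arrange $J=6\nu D$ copies of $T$ one after another. A walk can pass a copy quickly only if its objective comes close to a certain subspace. These subspaces rotate from copy to copy, too often for a curve of degree $D$ to follow them.

Put $K=10n^2$ and $R=16K^2H^2$. Write points of $\mathbb R^n$ as $p=(\zeta,q)$, where $q=(q_1,\dots,q_\nu)$ has blocks in $\mathbb R^k$. The *type* of $j\in\{1,\dots,J\}$ is the number $\tau\in\{1,\dots,\nu\}$ congruent to $j$ modulo $\nu$. If $\tau\ge2$, let $S_j$ be the linear map that replaces $q_\tau$ by $q_\tau-Kq_1$. If $\tau=1$, and also for $j=0,J+1$, let $S_j$ be the identity. All maps $S_j^{\pm1}$ have operator norm at most $2K$ for $\|\cdot\|_\infty$.

For $1\le j\le J$ define

$$\omega_j=R^j(1-\zeta)+R^{-j}\zeta,\qquad z_j=\frac{R^{-j}\zeta}{\omega_j},\qquad \Psi_j(p)=\Big(z_j,\frac{S_jq}{\omega_j}\Big).$$

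The function $z_j$ increases from 0 to 1 as $\zeta$ does. *Slab $j$* is the region $\frac14\le z_j\le\frac34$, that is, $R^{2j}/3\le\zeta/(1-\zeta)\le3R^{2j}$. The slabs are disjoint and are ordered by $j$. For each model inequality $F\ge0$, the function $\omega_j\cdot(F\circ\Psi_j)$ is affine. The inequalities $\omega_j\cdot(F\circ\Psi_j)\ge0$ form *copy $j$*.

Some further inequalities will close the polytope at both ends and supply a short path. Put $\omega_0=R^{J+1}\zeta$ and $\omega_{J+1}=R^{J+1}(1-\zeta)$. For $0\le j\le J+1$, let $g_j$ be $\omega_j$ plus the sum of the last two coordinates of $S_jq$. Let $v$ be the last coordinate of $q$. Let $h_1,\dots,h_{n-2}$ be the other coordinates of $q$ divided by $R$, and let $h_{n-1}=-h_1-\dots-h_{n-2}$. We impose

$$g_j+h_\mu\ge0\quad(0\le j\le J+1,\ 1\le\mu<n),\qquad 2\omega_0-g_0\ge0,\qquad2\omega_{J+1}-g_{J+1}\ge0.\tag{3.1}$$

Let $P_0$ be defined by the $J$ copies and (3.1). The number of inequalities is at most

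$$2Jnr+(J+2)(n-1)+2\le3Jnr=18\nu nrD .$$

Averaging over $\mu$ gives $g_j\ge0$ on $P_0$, and hence $0\le\zeta\le1$. Thus $\Psi_j(P_0)\subset T$, and $P_0$ is bounded. The point $(\frac12,0)$ is interior. By (3.1), the only points of $P_0$ with $\zeta=0$ or $\zeta=1$ are $u_0=(0,0)$ and $u_1=(1,0)$.

**3.2. Lemma.** *At a point $p\in P_0$ of slab $j$, only the inequalities of copy $j$ and the inequalities $g_j+h_\mu\ge0$ can be tight. The latter are strict if $\Psi_j(p)$ is saturated.*

*Proof.* We have $\zeta=R^jz_j\omega_j$ and $1-\zeta=R^{-j}(1-z_j)\omega_j$. Hence $\omega_i\ge R\omega_j/4$ for all $i\ne j$, including $i=0,J+1$. Proposition 2.5(1) gives $\|q\|_\infty\le2KH\omega_j$, so

$$\|S_iq\|_\infty\le4K^2H\omega_j\le\omega_i/H\qquad(i\ne j).$$

By Proposition 2.5(2), the other copies are strict. For $i\ne j$, both $g_i$ and $2\omega_i-g_i$ are at least $(1-2/H)\omega_i\ge\omega_j$, whereas $|h_\mu|\le2nKH\omega_j/R<\omega_j$. Finally, if $\Psi_j(p)$ is saturated, then $g_j>\omega_j$ by Proposition 2.5(4). ∎

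Write an objective as $c=(c_0,c_1,\dots,c_\nu)$, with $c_0\in\mathbb R$ and the other blocks in $\mathbb R^k$. Put

$$\gamma_1=c_1,\qquad\gamma_\tau=c_1+Kc_\tau\quad(2\le\tau\le\nu),\qquad c'=(c_2,\dots,c_\nu).$$

If $j$ has type $\tau$, then $c\cdot(0,S_j^{-1}(\xi,\eta))=\gamma_\tau\cdot\xi+c'\cdot\eta$. We say that $c$ *evades* copy $j$ if $\|\gamma_\tau\|_1\le\|c'\|_1$.

**3.3. Lemma.** *Suppose that $c$ does not evade copy $j$. Let $E$ be an edge of $P_0$ on which $c$ is maximal and whose relative interior meets slab $j$. Then $z_j$ varies on $E$ by at most $r^{-\ell}$, and $E$ meets no other slab.*

*Proof.* Take $p$ in the relative interior of $E$ and in slab $j$. Let $\sigma$ be the sign vector of $\gamma_\tau$.

Suppose that a relation (2.2) is strict at $\Psi_j(p)$. Take $\delta$ from Proposition 2.5(3), and move from $p$ in the direction $(0,S_j^{-1}(\sigma,\delta))$. Copy $j$ remains satisfied. The function $g_j$ grows at rate at least 1, and each $h_\mu$ changes at rate at most $2nK/R<1$. By Lemma 3.2 the direction is feasible for $P_0$. But the objective grows at rate at least $\|\gamma_\tau\|_1-\|c'\|_1>0$, a contradiction.

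So all relations (2.2) are equalities. As in Proposition 2.5(4), this gives $a_{\ell-1},b_{\ell-1}>0$, and hence $g_j+h_\mu>0$ for all $\mu$. If all of (2.3) were strict, then $(0,S_j^{-1}(\sigma,0))$ would be a feasible improving direction. Therefore $\Psi_j(p)$ is saturated.

The projective map $\Psi_j$ takes $E$ to a segment in $T$, so Proposition 2.5(4) bounds the variation of $z_j$. Some inequalities of copy $j$ are tight on all of $E$. By Lemma 3.2, $E$ misses the other slabs. ∎

**3.4. Proposition.** *Let $E_1,\dots,E_L$ be an edge walk from $u_0$ to $u_1$ in $P_0$. Let $c^{(i)}\ne0$ be maximal on $E_i$, and suppose that every linear form changes sign at most $D$ times along $c^{(1)},\dots,c^{(L)}$. Then $L\ge Dr^\ell$.*

*Proof.* Let $\gamma^{(i)}=(\gamma_1^{(i)},\dots,\gamma_\nu^{(i)})$ be the vector belonging to $c^{(i)}$. It is nonzero, since otherwise $c^{(i)}$ would be maximal only at $u_0$ or only at $u_1$. Put $x^{(i)}=\gamma^{(i)}/\|\gamma^{(i)}\|_2$.

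A uniformly random hyperplane through the origin separates two unit vectors with probability equal to their angle divided by $\pi$. The vector $\gamma$ depends linearly on $c$, and a chord is no longer than its arc. Taking the expected number of sign changes therefore gives

$$\sum_{i=1}^{L-1}\|x^{(i+1)}-x^{(i)}\|_2\le\pi D.\tag{i}$$

Since $c_\tau=(\gamma_\tau-\gamma_1)/K$ for $\tau\ge2$, we have $\|c'\|_1\le2n\|\gamma\|_2/K$. Thus, if $c^{(i)}$ evades a copy of type $\tau$, then

$$\|x_\tau^{(i)}\|_2\le\frac1{5n}.\tag{ii}$$

Let $I_j$ be the interval of indices running from the first edge that reaches $z_j\ge\frac14$ to the first edge that reaches $z_j\ge\frac34$. Then $\max I_j\le\min I_{j+1}$. Call copy $j$ *evaded* if some $c^{(i)}$ with $i\in I_j$ evades it.

The $z_j$-ranges of the edges indexed by $I_j$ cover $[\frac14,\frac34]$. If copy $j$ is not evaded, Lemma 3.3 shows that at least $r^\ell/2$ of these edges meet slab $j$ and no other slab.

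Divide the copies into $6D$ groups of $\nu$ consecutive ones. Suppose that all copies of one group are evaded, at indices $i_1\le\dots\le i_\nu$. For each block put

$$V_\tau=\sum_{i_1\le i<i_\nu}\|x_\tau^{(i+1)}-x_\tau^{(i)}\|_2 .$$

By (ii), applied at $i_\tau$, we have $\|x_\tau^{(i_1)}\|_2\le V_\tau+1/(5n)$. Since $x^{(i_1)}$ is a unit vector, the triangle inequality in $\mathbb R^\nu$ gives

$$\sum_{i_1\le i<i_\nu}\|x^{(i+1)}-x^{(i)}\|_2\ \ge\ \|(V_1,\dots,V_\nu)\|_2\ \ge\ 1-\frac{\sqrt\nu}{5n}\ \ge\ \frac45 .$$

Different groups use disjoint terms of (i). So at most $5\pi D/4<4D$ groups are evaded entirely. More than $2D$ copies are therefore not evaded, and $L\ge Dr^\ell$. ∎

It remains to make the polytope simple and to exhibit its short path.

**3.5. Theorem.** *Let $\nu\ge2$, $k\ge1$, $r\ge2$ and $D\ge1$ be integers with $(\nu-1)k\ge2$. Put $n=\nu k+1$ and $\ell=\lfloor(\nu-1)k/2\rfloor+1$. There is a simple $n$-polytope $P$ with at most $18\nu nrD$ facets, given by rational data of size polynomial in $n,r,D$, that has two vertices with the following properties. If $w_0^*$ and $w_1^*$ are any objectives uniquely maximized at the first and the second vertex respectively, then*

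(1) *every bridge of degree at most $D$ from $w_0^*$ to $w_1^*$ has length at least $Dr^\ell$;*

(2) *some rational bridge of degree at most $28\nu D$ from $w_0^*$ to $w_1^*$ has length at most $7\nu nD$.*

*One admissible choice is $w_1^*=-w_0^*=(1,0,\dots,0)$.*

*Proof.* We use the usual lexicographic perturbation. Number the inequalities of $P_0$ as $F_i\ge0$, $i=1,2,\dots$, and let $P$ be defined by $F_i\ge-\theta^i$. At the point determined by any $n$ independent equalities, the slack of each other inequality is a nonzero polynomial in $\theta$. All these polynomials have constant sign on some interval $(0,\theta_0]$. For $\theta$ in this interval, $P$ is simple and its normal fan does not depend on $\theta$. Inequalities that are never tight are dropped.

The data of $P_0$ have polynomial size. By Cramer's rule and Cauchy's root bound, $\theta_0$ can be taken rational of polynomial size as well.

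As $\theta\to0$, each vertex of $P$ tends to a vertex of $P_0$, and each edge tends to a vertex or an edge. An objective that is maximal on an edge of $P$ is maximal on its limit, because the same multipliers certify optimality.

Exactly $n$ inequalities are tight at $u_0$, namely $g_0+h_\mu\ge0$ and $2\omega_0-g_0\ge0$. They are independent, and $\zeta$ is a strictly positive combination of their left-hand sides. Thus $u_0$ is the limit of a single vertex of $P$, which is the unique minimizer of $\zeta$. In the same way $u_1$ is the limit of the unique maximizer. These are the two vertices of the theorem.

(1) Pass to the limit in the walk of the bridge, discard the edges that collapse, and apply Proposition 3.4 to the objectives at the remaining pivots.

(2) Consider the $(\zeta,v)$-plane, on which all $h_\mu$ vanish and $g_j=\omega_j+v$. Each of $\omega_0,\dots,\omega_{J+1}$ is strictly smaller than all the others somewhere in $[0,1]$: the first at 0, the last at 1, and the others on their slabs. Hence the graph of $v=-\min_j\omega_j(\zeta)$ is a polygonal line with vertices $u_0=p_0,p_1,\dots,p_{J+2}=u_1$. On this line $g_j$ vanishes along $[p_j,p_{j+1}]$ and is positive elsewhere. All copies are strict on the line by Proposition 2.5(2). The last two inequalities of (3.1) are tight on it only at $u_0$ and $u_1$, respectively.

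For $1\le j\le J+1$, the functions

$$X_\mu=g_{j-1}+h_\mu\quad(1\le\mu<n),\qquad Y=g_j-g_{j-1}$$

are affine coordinates with origin $p_j$, since they determine $g_{j-1}$, $g_j$ and all $h_\mu$. For small $\theta$, the polytope $P$ is given in a fixed neighborhood of $p_j$ by

$$X_\mu\ge\max\{-\theta_\mu,\,-\theta'_\mu-Y\}\qquad(1\le\mu<n),$$

where $\theta_\mu,\theta'_\mu$ are powers of $\theta$. Equality for all $\mu$ defines a polygonal line parametrized by $Y$. It has $n-1$ corners, all tending to $p_j$. Along its two ends, which point towards $p_{j-1}$ and $p_{j+1}$, all the inequalities with $g_{j-1}$ and all those with $g_j$ are tight, respectively. These lines therefore join up to an edge path of $P$ between our two vertices. It consists of $J+2$ long edges and $J+1$ short stretches of $n-2$ edges each. Its length is at most $(J+1)n\le7\nu nD$.

Each short stretch is a shadow path. To see this, minimize

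$$(1-t)g_{j-1}+tg_j=\frac1{n-1}\sum_\mu X_\mu+tY,\qquad \frac1{2n}\le t\le1-\frac1{2n},$$

subject to the local inequalities. For fixed $Y$ the unique minimum lies on the polygonal line. Along that line the function is convex, with slopes $t-i/(n-1)$, $0\le i\le n-1$. As $t$ grows, the minimizer therefore runs through the corners in order. These minimizers are local, hence global, minimizers on $P$.

The whole path thus consists of $2J+3$ shadow paths. Lemma 1.4 gives a rational bridge of degree at most $4J+7\le28\nu D$. ∎

The choice $\nu=r=2$ gives $\ell\ge n/4$ and the following statement.

**3.6. Corollary.** *For every odd $n\ge5$ and every $D\ge1$ there are a simple $n$-polytope with at most $72nD$ facets and data of size polynomial in $n,D$, and two nondegenerate objectives, with the following properties. Every bridge of degree at most $D$ between them has length at least $2^{n/4}D$. Some rational bridge of degree at most $56D$ between them has length at most $14nD$.*

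## 4. Short Bridges of Prescribed Degree

We now show that for fixed dimension the case $k=1$ of Theorem 3.5 is best possible up to a constant factor. The method is to take a single shadow path and bypass most of it through a small number of facets.

We use one consequence of the Upper Bound Theorem [8]: an $n$-polytope with at most $M+1$ facets has at most $2M^{\lfloor n/2\rfloor}$ vertices.

**4.1. Proposition.** *Let $P$ be a simple $n$-polytope with at most $N$ facets, and let $M\ge n+1$ be an integer. Any two vertices of $P$ are joined by a succession of at most $\max\{1,(3^n-3)N/M\}$ shadow paths, each with at most $2M^{\lfloor n/2\rfloor}$ edges.*

*Proof.* First consider a shadow path that meets at most $M$ facets. Its vertices are distinct vertices of the pointed polyhedron defined by those facets. One more inequality makes this polyhedron bounded without removing any of its vertices. So the path has at most $2M^{\lfloor n/2\rfloor}$ edges. This settles the case $N\le M$, and also the case $n=1$.

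We proceed by induction on $n$ and assume $N>M$. Take a shadow path between the two given vertices. A vertex lies on $n<M$ facets, and each step meets at most one new facet. We can therefore cut the path into consecutive *pieces* $\Pi_1,\dots,\Pi_h$, each beginning where the preceding one ends. Each piece meets exactly $M$ facets, except that the last may meet fewer.

A *chain* is a sequence whose members are pieces or facets of $P$, in which consecutive members share a vertex, and whose first and last members contain the two given vertices.

We first find a chain with at most $5N/M$ members. Put $i_1=1$. As long as $i_a<h$, let $i_{a+1}$ be the largest index such that some facet meets both $\Pi_{i_a}$ and $\Pi_{i_{a+1}}$. Then $i_{a+1}>i_a$, and the process ends with $i_b=h$ for some $b$. A facet that meets $\Pi_{i_a}$ meets no piece beyond $\Pi_{i_{a+1}}$. So each facet meets at most two of the selected pieces, and $(b-1)M\le2N$. Inserting the connecting facets gives a chain with $2b-1\le4N/M+1\le5N/M$ members.

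Now take a chain with the fewest members. No facet of $P$ meets two members whose positions differ by 3 or more, since it could replace all the members between them. Hence each facet meets at most three members. For a member $F$ that is a facet, let $N_F$ be its number of facets. This is at most the number of facets of $P$ that meet $F$, so

$$\sum_FN_F\le3N.$$

We traverse the chain from one shared vertex to the next. Within a piece we use a subpath. Within a facet we use the induction hypothesis and Proposition 1.3(2). The total number of shadow paths is at most

$$\frac{5N}M+(3^{n-1}-3)\frac{3N}M\le(3^n-3)\frac NM.\qquad∎$$

**4.2. Theorem.** *Let $n\ge4$, $N\ge n+1$ and $2\le D\le N$.*

(1) *For every simple $n$-polytope with at most $N$ facets, any two nondegenerate objectives are joined by a rational bridge of degree at most $D$ and length at most*

$$D\Big(\frac{3^{n+2}N}{D}\Big)^{\lfloor n/2\rfloor}.$$

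(2) *There are a simple $n$-polytope with at most $N$ facets and two nondegenerate objectives between which every bridge of degree at most $D$, rational or not, has length at least*

$$D\Big(\frac{N}{36n^2D}\Big)^{\lfloor n/2\rfloor}.$$

*Proof.* (1) Let $D\ge3$. Apply Proposition 4.1 with $M=\lceil3^{n+1}N/D\rceil$, which satisfies $n+1\le M\le3^{n+2}N/D$. We obtain $h\le D/3$ shadow paths of total length at most $2hM^{\lfloor n/2\rfloor}$. Since $2h+1\le D$, Lemma 1.4 gives the required bridge.

For $D=2$, choose $s$ so that both $[w_0^*,s]$ and $[s,w_1^*]$ are bridges. Almost every $s$ has this property, by the proof of Proposition 1.3. The two shadow paths have total length at most $4N^{\lfloor n/2\rfloor}$, which is within the stated bound, and Lemma 1.4 applies again.

(2) If $N\ge36n^2D$, apply Theorem 3.5 with $k=1$, $\nu=n-1$ and $r=\lfloor N/(18n^2D)\rfloor$. Then $\ell=\lfloor n/2\rfloor$, $r\ge2$ and $r\ge N/(36n^2D)$.

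If $N<36n^2D$, the claimed bound is at most $N/(36n^2)$, so two vertices at least this far apart in the graph suffice. For $N\le36n^2$, take two vertices of a simplex. For larger $N$, take the product of an $(N-n+1)$-gon and an $(n-2)$-simplex, whose diameter is at least $N/4$. ∎

For fixed $n\ge4$, the curves (0.1) thus have the worst possible order of length in some classes, whatever the choice of $s$. Any bounded degree has the same worst-case order, and a guarantee of length $O(N)$ requires a degree proportional to $N$.

When the dimension is unrestricted, Corollary 3.6 shows that degree $o(N/\log N)$ cannot guarantee polynomial length. We have no matching upper bound in that setting, since the constants of Theorem 4.2 depend on $n$. By Lemma 1.4, however, every edge path of length $L$ is the walk of a bridge of degree at most $2L+1$. Extending the superpolynomial lower bound to degrees that grow faster than linearly in $N$ would therefore produce polytopes of superlinear diameter.

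All these results concern a fixed feasible set with a variable objective. They make no assertion about the game and growth-model classes of [9], in which all the data vary.
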